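# Localized Multiple Kernel Learning with Learned Partitions—The Exact Price of Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex localized multiple kernel learning works with a cluster structure that is fixed before the labels are seen. We determine how well it can compete with the best soft partition chosen in hindsight. For softmax memberships of sharpness $\tau$, any number of clusters, and $\ell_p$-norm kernel weights, the optimal exponent $\theta$ in a distribution-free guarantee of order $n^{-\theta/2}$ is

$$\theta^*(\tau,p)=\min\Big\{1,\ \frac{2\arctan(\pi/(2\tau))}{\arccos(1/p)}\Big\}.$$

A single convex problem of polynomial size attains every smaller exponent. No choice of clusters and kernels made in advance attains a larger one. In particular, convexity costs nothing in the exponent exactly when $\tau\le\frac{\pi}{2}\sqrt{(p+1)/(p-1)}$. This boundary stays the same when the clusters and kernels are computed from unlimited unlabeled data.

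**Keywords**: Multiple kernel learning, Localized algorithms, Mixtures of experts, Complex hypercontractivity

## 1 Introduction

Multiple kernel learning (MKL) combines several base kernels with weights learned from data. In localized MKL the weights vary over the input space, so that different features can dominate in different regions. Gönen and Alpaydın [9] learn the regions together with the predictor through softmax gates, which leads to a non-convex problem.

Lei, Binder, Dogan and Kloft [14] obtain a convex problem, called CLMKL. They first compute soft clusters and then learn $\ell_p$-constrained kernel weights in each cluster. Their guarantee concerns predictors that use those same clusters, and they close by asking how the construction of the partition can be brought into the framework.

Behind this lies a basic question: can a CLMKL problem perform as well as the best partition for the prediction task? We answer it in terms of two parameters of their method, the norm parameter $p$ and the sharpness $\tau$ of the memberships.

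1. One convex problem competes with all softmax partitions of sharpness $\tau$, at rate $n^{-\theta/2}$ for any $\theta<\theta^*$. The bound depends neither on the number of clusters nor on the dimension. Below the critical sharpness
$$\tau_c(p)=\frac\pi2\sqrt{\frac{p+1}{p-1}},$$
the rate is $n^{-1/2}$, as if the best partition had been given (Theorem 3).
2. The exponent $\theta^*$ is optimal among CLMKL classes chosen in advance, however many clusters and kernels they use (Corollary 5).
3. Clustering unlabeled data first cannot move $\tau_c$, and it improves the exponent by a factor of at most $8/\pi$ (Theorem 6).

| $p$ | $\infty$ (one fixed kernel) | $2$ | $4/3$ | $6/5$ | $\to1$ |
|---|---|---|---|---|---|
| $\tau_c(p)$ | $1.57$ | $2.72$ | $4.16$ | $5.21$ | $\to\infty$ |

The formula has a geometric meaning. Each $p$ determines a lens in the complex plane, and $\ell_p$-norm MKL can represent a ridge function with bounded norm essentially when its profile is holomorphic on that lens (Theorem 4). A gate between two clusters has a pole at $i\pi/(2\tau)$, and $\theta^*$ measures how far this pole lies inside the lens. Adding more clusters turns out not to make the exponent worse.

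### 1.1 Related Work

Kloft et al. [13] develop $\ell_p$-norm MKL, and Moeller et al. [16] compare localized formulations. Recent work on mixtures of experts gives oracle inequalities that depend on the number of experts [8, 10], and convergence of gradient EM for well-separated gates [4]. We assume neither a correct model nor separation.

Shalev-Shwartz, Shamir and Sridharan [19] introduced the strategy of competing with a non-convex class by approximately embedding it in a kernel ball; see also [22]. For one $L$-Lipschitz sigmoid, which is the case of two clusters, constant experts and $\tau=2L$, their sample size scales as $\varepsilon^{-7L-2}$. Our results give the exact exponent of this strategy, $\pi/(2\arctan(\pi/(4L)))\approx2L$, and reduce it to $2$ for $p$ close to $1$. Daniely et al. [6] prove lower bounds for a single kernel by symmetrizing to a problem in one variable, an idea we also use.

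Our features are complex exponentials of Gaussian processes, related to those of [15, 18]. Celentano et al. [5] show that random feature models with an $L^r$ penalty, $r>1$, can be handled with polynomially many features. We are not aware of an earlier exact description of what such penalties can approximate uniformly in the dimension.

The lens is the domain of complex hypercontractivity of Weissler [21] and Epperson [7]. Lemma A.5 adapts Janson's proof [12], in the heat-flow form due to Hu (see [11]), to the mixed norm of CLMKL. The link between the geometry of a norm and holomorphy of the noise semigroup goes back to Pisier [17]. The upper bound uses Gelfand's proof of Wiener's lemma, Maurey's sampling argument, and real interpolation [1].

## 2 Convex Localized MKL without a Given Partition

### 2.1 Problem setting and notation

We observe $n$ i.i.d. examples $(x_i,y_i)$. The loss $\ell(t,y)$ is convex and $1$-Lipschitz in $t$, with $\mathbb E|\ell(0,y)|<\infty$. The risk is $\mathcal E(h)=\mathbb E\,\ell(h(x),y)$.

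The base kernels $k_1,\dots,k_M$ have feature maps $\phi_m$ and satisfy $k_m(x,x)\le1$. The gating kernel $k_0$ has feature map $\psi$ and satisfies $k_0(x,x)=1$. All feature spaces are separable, and $|\cdot|$ denotes their norms. Fix $p\in(1,\infty]$ and $\tau>0$, and put

$$\bar p=\frac{2p}{p+1},\qquad q=\frac{2p}{p-1},\qquad \omega_p=\frac12\arccos\frac1p,\qquad \omega_0=\arctan\frac{\pi}{2\tau}.$$

Then $\bar p$ and $q$ are conjugate, $\tan\omega_p=(q-1)^{-1/2}$, and $\theta^*=\min\{1,\omega_0/\omega_p\}$.

**Learned partitions.** The comparison class $\mathcal G_\tau$ consists of all functions

$$f(x)=\sum_{k=1}^l\frac{e^{\langle v_k,\psi(x)\rangle+b_k}}{\sum_{k'}e^{\langle v_{k'},\psi(x)\rangle+b_{k'}}}\sum_{m=1}^M\langle w_k^{(m)},\phi_m(x)\rangle \tag{1}$$

with $l\in\mathbb N$, $b_k\in\mathbb R$, $|v_k|\le\tau$ and $\sum_m|w_k^{(m)}|^{\bar p}\le1$. It contains the norm-bounded gating models of [9]. It also covers the memberships of [14], proportional to $\exp(-\frac\tau2|\psi(x)-\mu_k|^2)$, for every choice of centers $\mu_k$ in the unit ball.

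**CLMKL classes.** For a finite array $a=(a_{jm})$ of vectors, let
$$\|a\|_{(r)}=\Big(\sum_j\Big(\sum_m|a_{jm}|^r\Big)^{2/r}\Big)^{1/2}.$$
Any finite array $\Phi=(\Phi_{jm})$ of feature maps and any radius $\Lambda$ define a *CLMKL class*

$$H=\Big\{x\mapsto\sum_{j,m}\langle w_{jm},\Phi_{jm}(x)\rangle:\ \|w\|_{(\bar p)}\le\Lambda\Big\}.$$

The class $H_{p,D}$ of [14], with memberships $c_j$, is the case $\Phi_{jm}=c_j\phi_m$ and $\Lambda=\sqrt D$. We allow arbitrary feature maps. The *capacity* of $H$, and its capacity under a distribution $\mu$, are

$$\kappa(H)=\Lambda\sup_x\|\Phi(x)\|_{(q)},\qquad \kappa_\mu(H)=\Lambda\big\|(\|\Phi_{jm}\|_{L^2(\mu)})_{jm}\big\|_{(q)}.$$

Let $\mu_n$ be the empirical distribution. The proof of [14, Theorem 8], followed by Minkowski's inequality, bounds the empirical Rademacher complexity by

$$\hat R_n(H)\le\sqrt{q/n}\,\kappa_{\mu_n}(H)\le\sqrt{q/n}\,\kappa(H). \tag{2}$$

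**Definition 1.** Let $H$ be a CLMKL class, possibly random. Its *price* relative to a class $\mathcal F$ is

$$\Delta_n(H,\mathcal F)=\sup_{f\in\mathcal F,\ \mu}\ \mathbb E_H\inf_{h\in H}\|h-f\|_{L^1(\mu)}+\frac{\operatorname{ess\,sup}\kappa(H)}{\sqrt n}.$$

By symmetrization, contraction and (2), an empirical risk minimizer $\hat h$ over $H$ satisfies

$$\mathbb E\,\mathcal E(\hat h)\le\inf_{f\in\mathcal F}\mathcal E(f)+2\sqrt q\,\Delta_n(H,\mathcal F). \tag{3}$$

For a deterministic $H$, the absolute loss and $\mathcal F=\mathcal G_\tau$, both terms of the price are really incurred in the worst case. The first is incurred on noiseless data $y=f(x)$. For the second, put all inputs at one point $x$ and let $s=\Lambda\|\Phi(x)\|_{(q)}$. Let $y=0$ with probability $n^{-1/2}$, and $y=\pm s$ with equal probabilities otherwise. For large $n$ the empirical median is $\pm s$ with probability bounded away from zero, and its risk then exceeds that of $f=0$ by $s/\sqrt n$.

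### 2.2 Proposed convex method

The method draws a large random soft partition and lets the $\ell_p$-norm constraint weight its cells according to the labels.

Fix $\rho\in(1,2]$ and let $\tilde q=1+\rho(q-1)$. Let $\mathcal S$ be the set of positive semidefinite $2\times2$ integer matrices. Since $O(k^2)$ of them have trace $k$, there is a probability distribution $P(\Sigma)=c_0(1+\operatorname{tr}\Sigma)^{-4}$ on $\mathcal S$.

Independently for $j=1,\dots,N$, draw $\Sigma_j\sim P$. Then draw a centered $\mathbb R^2$-valued Gaussian process $(U_j(x),V_j(x))$ with covariance $\Sigma_j\,k_0(x,x')$. Define memberships that sum to one, and features, by

$$c_j(x)\propto\exp\Big(qU_j(x)-\tfrac{q\tilde q}{2}(\Sigma_j)_{11}\Big),\qquad \Gamma_j(x)=c_j(x)^{1/q}\big(\cos V_j(x),\sin V_j(x)\big).$$

**Problem 2** (Convex localized MKL over a random partition—Primal). Solve

$$\min_w\ \frac1n\sum_{i=1}^n\ell\Big(\sum_{j,m}\langle w_{jm},\Gamma_j(x_i)\otimes\phi_m(x_i)\rangle,\ y_i\Big)\quad\text{s.t.}\quad\sum_{j,m}|w_{jm}|^{\bar p}\le\Lambda^{\bar p}. \tag{P}$$

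The hypothesis class of (P) is a CLMKL class with all $NM$ feature maps in one block. Since $\sum_j|\Gamma_j(x)|^q=1$, its capacity is at most $\Lambda M^{1/q}$.

### 2.3 Dualization and runtime

Problem (P) is $\ell_p$-norm MKL with the kernels

$$K_{jm}(x,x')=\big(c_j(x)c_j(x')\big)^{1/q}\cos\big(V_j(x)-V_j(x')\big)\,k_m(x,x').$$

Writing the loss through its conjugate $\ell^*$ and exchanging minimum and maximum gives the dual

$$\max_{\alpha\in\mathbb R^n}\ -\frac1n\sum_i\ell^*(-n\alpha_i,y_i)-\Lambda\Big(\sum_{j,m}(\alpha^\top K_{jm}\alpha)^{q/2}\Big)^{1/q}. \tag{D}$$

The processes are sampled at the training points from the Gram matrix of $k_0$, and at test points by Gaussian conditioning. Setting up (D) takes $O(n^3+n^2NM)$ operations on real numbers, and evaluating it takes $O(n^2NM)$.

## 3 Generalization Error Bounds

All proofs are in the Supplemental Material.

**Theorem 3** (Competing with every partition). *Let $0<\theta\le1$ and $\theta\omega_p<\omega_0$. There are $\rho\in(1,2]$ and constants $\nu,C,C'$, depending only on $(\tau,p,\theta)$, with the following property. If $N\ge n^\nu$ and $\Lambda=Cn^{(1-\theta)/2}$, the class $H$ of (P) satisfies*
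$$\Delta_n(H,\mathcal G_\tau)\le C'M^{1/q}n^{-\theta/2}.$$
*Hence, for every distribution, the solution $\hat h$ of (P) satisfies*

$$\mathbb E\,\mathcal E(\hat h)\le\inf_{f\in\mathcal G_\tau}\mathcal E(f)+2\sqrt q\,C'\,M^{\frac{p-1}{2p}}\,n^{-\theta/2}.$$

For $\tau<\tau_c(p)$ we may take $\theta=1$. For fixed $p$, the bound then has the same order in $n$ and $M$ as the bound of [14] for a given partition. This covers every $p$ when $\tau<\pi/2$. For $\tau>\pi/2$ it covers

$$p<\frac{4\tau^2+\pi^2}{4\tau^2-\pi^2}.$$

Sharper partitions therefore call for sparser kernel weights. The next section shows that this is unavoidable.

## 4 Lower Bounds

### 4.1 Clusters and kernels chosen in advance

For $0<\omega\le\pi/4$, define the *lens*
$$\Omega_\omega=\overline{\{\tanh\zeta:\ |\operatorname{Im}\zeta|\le\omega\}}.$$
It is bounded by the two circular arcs from $-1$ to $1$ through $\pm i\tan\omega$. The largest lens, $\Omega_{\pi/4}$, is the unit disc.

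Let $\sigma:[-1,1]\to\mathbb R$ be continuous, and let $\mathcal F_{\sigma,d}=\{\sigma(\langle e,\cdot\rangle):|e|=1\}$ on the sphere $S^{d-1}$. Call $\theta\in(0,1]$ *attainable* for a family of classes $(\mathcal F_d)$ if there is a constant $C$ such that, for all $n$ and $d$, some random CLMKL class has $\Delta_n(H,\mathcal F_d)\le Cn^{-\theta/2}$. The numbers of clusters and kernels are unrestricted.

**Theorem 4** (What $\ell_p$-norm MKL can represent).

*(a) If $\theta$ is attainable for $(\mathcal F_{\sigma,d})$, then $\sigma$ extends holomorphically to the interior of $\Omega_{\theta\omega_p}$.*

*(b) If $\sigma$ extends holomorphically to a neighborhood of $\Omega_{\theta\omega_p}$, then $\theta$ is attainable for $(\mathcal F_{\sigma,d})$.*

Take $\psi(x)=x$ and the single base kernel $k_1\equiv1$. Two clusters with $v_{1,2}=\pm\tau e$ and experts $\pm1$ give $\tanh(\tau\langle e,\cdot\rangle)\in\mathcal G_\tau$. The function $\tanh(\tau z)$ has a pole at $i\tan\omega_0$, so part (a) forces $\theta\omega_p\le\omega_0$. Together with Theorem 3, this proves the following.

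**Corollary 5** (The exact price of convexity). *The supremum of the exponents attainable for $\mathcal G_\tau$ on the spheres $S^{d-1}$, with $k_1\equiv1$, equals $\theta^*(\tau,p)$. It is the same for two clusters as for arbitrarily many.*

The two-cluster family used here has Rademacher complexity at most $\tau/\sqrt n$. Non-convex empirical risk minimization therefore learns it at rate $n^{-1/2}$ for every $\tau$, and the slower rate above $\tau_c$ is caused by the convex formulation.

### 4.2 Clusters and kernels computed from unlabeled data

The clusters of [14] are computed from the inputs. To cover every such procedure, we reveal the input distribution exactly. Let $\mu$ be uniform on $\{\pm1\}^d$ and let $\psi(x)=x/\sqrt d$. For $v\in\{\pm1\}^d$, put $f_v(x)=\tanh(\tau\langle v,x\rangle/d)$, which belongs to $\mathcal G_\tau$.

**Theorem 6** (Clustering does not move the boundary). *Let $\tau>\tau_c(p)$. Suppose there is a constant $C$ such that, for all $n$ and $d$, some CLMKL class $H$ satisfies*

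$$\mathbb E_v\inf_{h\in H}\|h-f_v\|_{L^1(\mu)}+\frac{\kappa_\mu(H)}{\sqrt n}\le Cn^{-\theta/2},$$

*where $v$ is uniform. Then*

$$\theta\le\frac{-\log\cos\omega_0+(\omega_p-\omega_0)\tan\omega_0}{-\log\cos\omega_p}.$$

*The right-hand side is less than $1$ and at most $\frac8\pi\theta^*(\tau,p)$.*

The theorem uses the smaller, distribution-dependent capacity $\kappa_\mu$. It also covers classes built from random bits or unlabeled samples, because a bound that holds in expectation holds for some realization.

## 5 Conclusions

The search for a partition can be absorbed into one convex MKL problem, at a cost governed by the ratio of two angles, $\omega_0/\omega_p$. Below $\tau_c(p)$ the rate is that of a known partition. Above it, no label-free choice of clusters or kernels recovers that guarantee, whereas a smaller $p$ does.

The results have limits. The constants in Theorem 3 come from a compactness argument, and we do not claim that they are practical. The solution of (P) competes with the models (1) but need not have their form. The lower bounds concern CLMKL classes and not all learning algorithms. For clusters computed from unlabeled data, the boundary is exact, but the exponent above it is determined only within a factor $8/\pi$.

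# Supplemental Material

## A Lemmata and Proofs

### A.1 The lens

For $r>1$ and $a\in\mathbb C$, put $Q_r(a)=(r-1)(\operatorname{Re}a)^2+(\operatorname{Im}a)^2$.

**Lemma A.1.** *On $\Omega_\omega$ we have $|z|\le1$ and $|\operatorname{Im}z|\le\tan\omega$. Moreover,*
$$\Omega_{\omega_p}=\{z:\ Q_q(az)\le Q_q(a)\text{ for all }a\in\mathbb C\}.$$
*In particular, every lens is convex and has $0$ in its interior.*

*Proof.* The map $\tanh$ sends the strip $|\operatorname{Im}\zeta|<\pi/4$ conformally onto the open unit disc. For $z=\tanh(s+it)$,

$$\operatorname{Im}z=\frac{\sin2t}{\cosh2s+\cos2t},\qquad 1-|z|^2=\cos(2t)\,|1-z^2|.$$

This gives the first claim and shows that $\Omega_\omega=\{z:1-|z|^2\ge\cos(2\omega)|1-z^2|\}$. The second claim follows from

$$2Q_q(a)-2Q_q(az)=q|a|^2(1-|z|^2)+(q-2)\operatorname{Re}\big(a^2(1-z^2)\big)$$

and $(q-2)/q=1/p=\cos2\omega_p$. So $\Omega_{\omega_p}$ is the unit ball of a norm on $\mathbb R^2$. Every $\omega\in(0,\pi/4]$ equals $\omega_p$ for some $p$. ∎

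### A.2 Two algebras of functions

Embed the feature space of $k_0$ in $\ell_2$, and let $\mathbb S$ be the unit sphere of $\ell_2$. Let $G$ denote an isonormal Gaussian process on $\ell_2$.

Suppose a set of functions $\mathbb S\to\mathbb C$, called *atoms*, contains $1$, is closed under products, and consists of functions bounded by $1$. Consider the sums $\sum_ka_kg_k$ of atoms $g_k$ with $\sum_k|a_k|<\infty$, normed by the infimum of $\sum_k|a_k|$ over all representations. They form a commutative unital Banach algebra, being a quotient of a semigroup algebra by a closed ideal.

Its norm dominates $\|\cdot\|_\infty$. Point evaluations are characters, so the holomorphic functional calculus agrees with pointwise composition. We use Gelfand's theorem: characters have norm one, and the spectrum of an element is the set of its values under all characters.

**The algebra $\mathcal A$.** Put $\tilde p=1+\rho(\bar p-1)$. For $\Sigma\in\mathcal S$, let $(U,V)$ be the centered Gaussian process on $\ell_2$ with covariance $\Sigma\langle x,x'\rangle$, and set

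$$\Xi_\Sigma(x)=\exp\big(U(x)+iV(x)-\tilde q\,\Sigma_{11}/2\big).$$

Then $\mathbb E|\Xi_\Sigma(x)|^{\tilde q}=1$ on $\mathbb S$. The atoms of $\mathcal A$ are the functions

$$x\mapsto(1+\operatorname{tr}\Sigma)^{-4}\,\mathbb E[u\,\Xi_\Sigma(x)],\qquad\|u\|_{L^{\tilde p}}\le1.$$

Here $u$ is any complex random variable. By conditioning, it may be taken to be a function of $(U,V)$.

The atoms are bounded by $1$ by Hölder's inequality, and $\Sigma=0$ gives the constant $1$. They are closed under products for two reasons. The product of independent copies of $\Xi_\Sigma$ and $\Xi_{\Sigma'}$ is a copy of $\Xi_{\Sigma+\Sigma'}$, and $1+\operatorname{tr}(\Sigma+\Sigma')\le(1+\operatorname{tr}\Sigma)(1+\operatorname{tr}\Sigma')$.

**The algebra $\mathcal A_\theta$.** Its atoms are the $h\in\mathcal A$ with $\|h\|_\infty^{1-\theta}\|h\|_{\mathcal A}^\theta\le1$. Denote its norm by $\|\cdot\|_\theta$. Then

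$$\|h\|_\theta\le\|h\|_\infty^{1-\theta}\|h\|_{\mathcal A}^\theta\le\|h\|_{\mathcal A}.$$

Both norms are invariant under orthogonal transformations of $\ell_2$. Since $\langle v,x\rangle=-i\sqrt e\,\mathbb E[G(v)e^{iG(x)}]$ on $\mathbb S$, the map $v\mapsto\langle v,\cdot\rangle$ is bounded and linear into $\mathcal A$.

**Lemma A.2.** *For a unit vector $e$, the spectrum of $t=\langle e,\cdot\rangle$ in $\mathcal A_\theta$ lies in $\rho\,\Omega_{\theta\omega_p}$.*

*Proof.* We first locate the spectrum in $\mathcal A$. Let $a\in\mathbb Z[i]$ and $b\in\mathbb C$. The process $aG$ has the form $U+iV$, with $\Sigma\in\mathcal S$ of trace $|a|^2$ and $\Sigma_{11}=(\operatorname{Re}a)^2$. We have

$$\exp(ab\,t(x))=\exp\big(-(a^2+b^2)/2\big)\ \mathbb E\big[\exp(bG(e))\exp(aG(x))\big].$$

The $L^{\tilde p}$ norm of $\exp(bG(e))$ is $\exp(\tilde p(\operatorname{Re}b)^2/2)$. Therefore

$$\|\exp(ab\,t)\|_{\mathcal A}\le(1+|a|^2)^4\exp\frac{Q_{\tilde q}(a)+Q_{\tilde p}(b)}2\le(1+|a|^2)^4\exp\frac{\rho\,(Q_q(a)+Q_{\bar p}(b))}2.$$

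Let $z$ be the value of a character of $\mathcal A$ at $t$. Then $|\exp(abz)|$ obeys the same bound. Replacing $(a,b)$ by $(ka,kb)$ and letting $k\to\infty$ gives

$$\operatorname{Re}(abz/\rho)\le\tfrac12\big(Q_q(a)+Q_{\bar p}(b)\big).$$

By homogeneity and continuity, this holds for all $a\in\mathbb C$. Since $(\bar p-1)(q-1)=1$, we have $\sup_b[\operatorname{Re}(bw)-Q_{\bar p}(b)/2]=Q_q(w)/2$. Hence $Q_q(az/\rho)\le Q_q(a)$ for all $a$, and $z\in\rho\,\Omega_{\omega_p}$ by Lemma A.1.

Now let $z=\chi(t)$ for a character $\chi$ of $\mathcal A_\theta$. It restricts to a character of $\mathcal A$, so $z\in\rho\,\Omega_{\omega_p}$. For $0<r<1/\rho$ and $s>0$, put

$$F_s(w)=\cos\big(s\operatorname{artanh}(rw)\big).$$

This function is holomorphic and bounded by $\exp(s\omega_p)$ on the interior of $r^{-1}\Omega_{\omega_p}$, which contains the spectrum of $t$ in $\mathcal A$. Cauchy's formula over a fixed contour gives $\|F_s(t)\|_{\mathcal A}\le C_r\exp(s\omega_p)$. Also $\|F_s(t)\|_\infty\le1$, since $t$ is real. Thus

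$$\sinh\big(s\,|\operatorname{Im}\operatorname{artanh}(rz)|\big)\le|F_s(z)|\le\|F_s(t)\|_\theta\le C_r^\theta\exp(s\theta\omega_p).$$

Letting $s\to\infty$ gives $rz\in\Omega_{\theta\omega_p}$. Finally let $r\uparrow1/\rho$. ∎

### A.3 Inverting the normalizer, uniformly in the number of clusters

**Lemma A.3.** *Assume $\rho\tau\tan(\theta\omega_p)<\pi/2$. There is a constant $C_1=C_1(\tau,p,\theta,\rho)$ with the following property. Let $Z=\sum_{k=1}^l\pi_ke^{\langle v_k,\cdot\rangle}$, where $l$ is arbitrary, $(\pi_k)$ is a probability vector and $|v_k|\le\tau$. Then $\|e^{\langle v,\cdot\rangle}/Z\|_\theta\le C_1$ whenever $|v|\le\tau$.*

*Proof.* By Lemmas A.1 and A.2, every character $\chi$ of $\mathcal A_\theta$ and every $|v|\le\tau$ satisfy

$$\operatorname{Re}\chi(e^{\langle v,\cdot\rangle})\ge\delta:=e^{-\rho\tau}\cos\big(\rho\tau\tan(\theta\omega_p)\big)>0.$$

So every convex combination of such exponentials has its spectrum in $\{\operatorname{Re}z\ge\delta\}$. This proves invertibility. It remains to bound the inverse independently of $l$.

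*Sampling.* Draw $v'_1,\dots,v'_r$ independently from the distribution with mass $\pi_k$ at $v_k$, and put $Z_r=\frac1r\sum_ie^{\langle v_i',\cdot\rangle}$. On $\mathbb S$,

$$e^{\langle v,x\rangle}=\mathbb E\big[u_v\,e^{iG(x)}\big],\qquad u_v=e^{(1+|v|^2)/2-iG(v)}.$$

The coefficient $\frac1r\sum_iu_{v'_i}-\sum_k\pi_ku_{v_k}$ of $Z_r-Z$ is bounded by $2e^{(1+\tau^2)/2}$. Its second moment, over $G$ and the draw, is at most $e^{1+\tau^2}/r$. Its moment of order $\tilde p$ therefore tends to zero uniformly in $Z$. So we can fix $r$, depending only on $(\tau,p,\theta,\rho)$, such that some draw has $\|Z_r-Z\|_\theta\le\delta/4$.

*Compactness.* After an orthogonal transformation, $v'_1,\dots,v'_r$ lie in a fixed $r$-dimensional subspace. The set of such tuples, together with $|z|\le\delta/2$, is compact. On this set $Z_r-z$ is invertible and depends continuously on the parameters. Inversion is continuous, so $\|(Z_r-z)^{-1}\|_\theta\le C_2$ with $C_2$ independent of $Z$. Cauchy's estimate for the Taylor coefficients in $z$ gives $\|Z_r^{-k-1}\|_\theta\le C_2(2/\delta)^k$.

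*Perturbation.* It follows that

$$\|Z^{-1}\|_\theta=\Big\|\sum_{k\ge0}(Z_r-Z)^kZ_r^{-k-1}\Big\|_\theta\le C_2\sum_{k\ge0}2^{-k}=2C_2.$$

The choice of $r$ depends on $\delta$ but not on $C_2$, so the argument is not circular. Multiplying by $\|e^{\langle v,\cdot\rangle}\|_\theta\le\exp\|\langle v,\cdot\rangle\|_{\mathcal A}$ finishes the proof. ∎

### A.4 Proof of the upper bounds (Theorems 3 and 4(b))

**Lemma A.4.** *There are constants $C,\nu$, depending only on $(p,\rho)$, with the following property. Let $g$ be real-valued with $\|g\|_\theta\le1$, and let $N\ge n^\nu$. Then there are random vectors $a_j\in\mathbb R^2$ such that, for every $x$,*

$$\Big(\sum_j|a_j|^{\bar p}\Big)^{1/\bar p}\le Cn^{(1-\theta)/2},\qquad\mathbb E\Big|g(\psi(x))-\sum_j\langle a_j,\Gamma_j(x)\rangle\Big|\le Cn^{-\theta/2}.$$

*Proof.* Write $g=\sum_kb_kg_k$ with atoms $g_k$ of $\mathcal A_\theta$ and $\sum_k|b_k|\le2$. An atom with $\|g_k\|_{\mathcal A}\le\sqrt n\,\|g_k\|_\infty$ has $\|g_k\|_{\mathcal A}\le n^{(1-\theta)/2}$. Every other atom has $\|g_k\|_\infty\le n^{-\theta/2}$. Keeping the atoms of the first kind gives $\tilde g$ with

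$$\|\tilde g\|_{\mathcal A}\le2n^{(1-\theta)/2},\qquad\|g-\tilde g\|_\infty\le2n^{-\theta/2}.$$

Let $\Xi=\Xi_\Sigma$ with $\Sigma\sim P$. An atom of $\mathcal A$ with matrix $\Sigma_0$ and coefficient $u_0$ equals $\mathbb E[c_0^{-1}u_0\mathbf 1_{\Sigma=\Sigma_0}\,\Xi]$. Summing over atoms gives

$$\tilde g=\mathbb E[u\,\Xi],\qquad\|u\|_{L^{\tilde p}}\le\Lambda_0:=3c_0^{-1}n^{(1-\theta)/2}.$$

Realize the processes of Section 2.2 through independent copies $(u_j,\Xi_j)$ of $(u,\Xi)$. Fix $x$, and evaluate all functions at $\psi(x)$. Define

$$A=\frac1N\sum_j\frac{u_j}{\Lambda_0}\Xi_j,\qquad Y=\frac1N\sum_j|\Xi_j|^q,\qquad B=\frac1N\sum_j\Big|\frac{u_j}{\Lambda_0}\Big|^{\bar p}.$$

Then $\mathbb EA=\tilde g/\Lambda_0$ and $\mathbb EB\le1$. The number $\bar Y=\mathbb EY$ lies in $[c_0,1]$ and does not depend on $x$.

Since $\tilde p>\bar p$ and $\tilde q>q$, there is an $s\in(1,2]$ such that the summands of all three averages have $s$-th moment at most $1$. The von Bahr–Esseen inequality [20] states that $\mathbb E|\sum_jX_j|^s\le2\sum_j\mathbb E|X_j|^s$ for independent centered real variables. Hence each of $A,Y,B$ deviates from its mean by $O(N^{-(1-1/s)})$ in $L^1$. With $\nu=s/(2s-2)$, this is $O(n^{-1/2})$.

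Identify $\mathbb R^2$ with $\mathbb C$, so that $\Gamma_j=\Xi_j/(NY)^{1/q}$. Put $a_j=\bar Y^{1/q}N^{-1/\bar p}\,\overline{u_j}$ if $B\le2$, and $a_j=0$ otherwise. These coefficients do not depend on $x$, and their $\ell_{\bar p}$ norm is at most $2\Lambda_0$. So $\hat g=\sum_j\langle a_j,\Gamma_j\rangle$ satisfies $|\hat g|\le2\Lambda_0$, while $|\tilde g|\le\Lambda_0$.

The event $\{B>2\}\cup\{Y<\bar Y/2\}$ has probability $O(n^{-1/2})$. Outside it, $\hat g=\Lambda_0(\bar Y/Y)^{1/q}\operatorname{Re}A$, and hence

$$|\hat g-\operatorname{Re}\tilde g|\le2\Lambda_0|A-\mathbb EA|+2\Lambda_0|Y-\bar Y|/\bar Y.$$

Therefore $\mathbb E|\hat g-g|\le O(\Lambda_0n^{-1/2})+2n^{-\theta/2}=O(n^{-\theta/2})$. ∎

*Proof of Theorem 3.* Since $\theta\omega_p<\omega_0$, we can choose $\rho\in(1,2]$ with $\rho\tau\tan(\theta\omega_p)<\pi/2$. Write $f\in\mathcal G_\tau$ as

$$f=\sum_k\pi_k\,(g_k\circ\psi)\,f_k,$$

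where $\pi_k\propto e^{b_k}$ is a probability vector, $g_k=e^{\langle v_k,\cdot\rangle}/Z$, and $f_k=\sum_m\langle w_k^{(m)},\phi_m\rangle$. Hölder's inequality gives $|f_k|\le M^{1/q}$, and Lemma A.3 gives $\|g_k\|_\theta\le C_1$.

Apply Lemma A.4 to each $g_k/C_1$ and rescale. This gives approximations $\hat g_k$ with coefficients $a_{kj}$. The function $h=\sum_k\pi_k\hat g_kf_k$ has weights $w_{jm}=\sum_k\pi_k\,a_{kj}\otimes w_k^{(m)}$, and

$$\Big(\sum_{j,m}|w_{jm}|^{\bar p}\Big)^{1/\bar p}\le\sum_k\pi_k\Big(\sum_j|a_{kj}|^{\bar p}\Big)^{1/\bar p}\le CC_1n^{(1-\theta)/2}=:\Lambda.$$

So $h\in H$, and $\mathbb E|h(x)-f(x)|\le CC_1M^{1/q}n^{-\theta/2}$ for every $x$. Integrate over $\mu$ and add $\kappa(H)/\sqrt n\le\Lambda M^{1/q}/\sqrt n$. This bounds $\Delta_n$, and (3) gives the risk bound. ∎

*Proof of Theorem 4(b).* Choose $\rho$ so close to $1$ that $\sigma$ is holomorphic near $\rho\,\Omega_{\theta\omega_p}$. By Lemma A.2 and the functional calculus, $\sigma(\langle e,\cdot\rangle)\in\mathcal A_\theta$. Its norm does not depend on $e$, by orthogonal invariance. Now apply Lemma A.4. ∎

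### A.5 A contraction inequality for the CLMKL norm

Let $\Phi$ be a Hilbert-space-valued function on $\mathbb R^d$, square integrable for the standard Gaussian measure. Let $\Phi^{[k]}$ be its Hermite component of degree $k$. For $|z|\le1$, put $T_z\Phi=\sum_kz^k\Phi^{[k]}$, with values in the complexified space. For real $t$, Mehler's formula reads $T_t\Phi(a)=\mathbb E_b\,\Phi(ta+\sqrt{1-t^2}\,b)$, with $b$ standard Gaussian.

**Lemma A.5.** *For every finite array $\Phi=(\Phi_{jm})$ of such functions and every $z\in\Omega_{\omega_p}$,*
$$\mathbb E\|T_z\Phi\|_{(q)}^2\le\mathbb E\|\Phi\|_{(q)}^2.$$

*Proof.* Both sides are sums over $j$, so we fix $j$ and drop it. The norm is equivalent to a Hilbert norm, and $T_z$ is bounded on Hilbert-valued $L^2$. By density, we may assume that $\Phi$ is a polynomial with finite-dimensional range.

For $\delta>0$, let $S(a)=\delta+\sum_m|a_m|^q$ and $R=S^{2/q}$. The function $R$ is $C^2$, with derivatives of polynomial growth. It suffices to prove $\mathbb ER(T_z\Phi)\le\mathbb ER(\Phi)$ and let $\delta\to0$.

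*The Hessian.* Given arrays $a$ and $b$, write $b_m=\zeta_ma_m+b_m^\perp$, where $\zeta_m\in\mathbb C$ and $b_m^\perp$ is complex-orthogonal to $a_m$. Take $\zeta_m=0$ if $a_m=0$. Let $\zeta$ be a random variable equal to $\zeta_m$ with probability $|a_m|^q/S$, and to $0$ with probability $\delta/S$. Differentiating twice in the direction $b$ gives

$$\begin{aligned}\frac{R''(a)[b,b]}{2S^{2/q}}&=\frac1S\sum_m|a_m|^{q-2}|b_m^\perp|^2+\mathbb E|\zeta|^2+(q-2)\operatorname{Var}(\operatorname{Re}\zeta)\\&=\frac1S\sum_m|a_m|^{q-2}|b_m^\perp|^2+|\mathbb E\zeta|^2+\mathbb E\,Q_q(\zeta-\mathbb E\zeta).\end{aligned}$$

By Lemma A.1, none of the last three terms increases when $b$ is replaced by $zb$. Hence

$$R''(a)[zb,zb]\le R''(a)[b,b]. \tag{A.1}$$

*The flow.* Let $\nabla^2$ be the Laplacian, and put $W(\xi,\eta)=\big(e^{(1-\eta)\nabla^2/2}\Phi\big)(\xi)$. This is a polynomial in $(\xi,\eta)\in\mathbb C^d\times\mathbb C$, and it satisfies

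$$\partial_\eta W=-\tfrac12\nabla^2W,\qquad W(x,1)=\Phi(x),\qquad W(zx,z^2)=T_z\Phi(x).$$

For independent standard Gaussian vectors $X,X'$ and $s\in[0,1]$, let

$$J(s)=\mathbb E\,R\Big(W\big(\sqrt s\,X+z\sqrt{1-s}\,X',\ s+z^2(1-s)\big)\Big).$$

Differentiate for $0<s<1$ and use Gaussian integration by parts. The terms involving $R'$ combine to $R'(W)[(1-z^2)(\partial_\eta W+\frac12\nabla^2W)]=0$. What remains is

$$J'(s)=\frac12\sum_{k=1}^d\mathbb E\Big(R''(W)[\partial_kW,\partial_kW]-R''(W)[z\partial_kW,z\partial_kW]\Big),$$

which is nonnegative by (A.1). So $J(0)\le J(1)$, as required. ∎

### A.6 Proof of Theorem 4(a)

*Reduction to one variable.* Fix $n$ and put $\varepsilon=Cn^{-\theta/2}$. Let $a,b$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $x_t$ be the unit vector in the direction of $ta+\sqrt{1-t^2}\,b$. Put $f_a=\sigma(\langle a/|a|,\cdot\rangle)$. Let $\mu_a$ be the law of $x_t$ given $a$, with $t$ uniform on $[-1,1]$.

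As $d\to\infty$, $\langle a/|a|,x_t\rangle\to t$ in probability. By dominated convergence, we can fix $d$ such that

$$\tfrac12\int_{-1}^1|\mathbb Ef_a(x_t)-\sigma(t)|\,dt\le\varepsilon.$$

Take a random class of price at most $\varepsilon$, and average its guarantee for $(f_a,\mu_a)$ over $a$. Some realization $H$ then satisfies

$$\kappa(H)\le\varepsilon\sqrt n,\qquad\mathbb E_a\inf_{h\in H}\|h-f_a\|_{L^1(\mu_a)}\le\varepsilon.$$

Using a countable dense set of weights, choose measurable $w(a)$ with $\|w(a)\|_{(\bar p)}\le\Lambda$ and average error at most $2\varepsilon$. Extend $\Phi$ to $\mathbb R^d\setminus\{0\}$ by $\Phi(x)=\Phi(x/|x|)$, and define

$$F_n(z)=\mathbb E\langle w(a),T_z\Phi(a)\rangle=\sum_kz^k\,\mathbb E\langle w^{[k]}(a),\Phi^{[k]}(a)\rangle.$$

The coefficients are absolutely summable by the Cauchy–Schwarz inequality. So $F_n$ is holomorphic in the unit disc and continuous on its closure.

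For real $t$, Mehler's formula gives $F_n(t)=\mathbb E\langle w(a),\Phi(x_t)\rangle$. On the lens, Hölder's inequality and Lemma A.5 give $|F_n|\le\kappa(H)$. Hence

$$\int_{-1}^1|F_n-\sigma|\,dt\le6Cn^{-\theta/2},\qquad\sup_{\Omega_{\omega_p}}|F_n|\le Cn^{(1-\theta)/2}.$$

*Analytic continuation.* Put $D_k(z)=\int_0^z(F_{4^{k+1}}-F_{4^k})$, integrating along the segment. Then $|D_k|\le C'2^{-k\theta}$ on $[-1,1]$. Since the lens is convex, $|D_k|\le C'2^{k(1-\theta)}$ on $\Omega_{\omega_p}$.

Apply Hadamard's three-lines theorem to $D_k\circ\tanh$ on the two strips $0\le\pm\operatorname{Im}\zeta\le\omega_p$. This gives

$$|D_k(\tanh\zeta)|\le C'\,2^{-k(\theta-|\operatorname{Im}\zeta|/\omega_p)}.$$

Therefore $\int_0^zF_{4^k}$ converges locally uniformly on the interior of $\Omega_{\theta\omega_p}$. The limit is holomorphic and equals $\int_0^t\sigma$ on $(-1,1)$. Its derivative is the required extension of $\sigma$. ∎

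### A.7 Proof of Theorem 6

Put $u=\omega_p$ and $\lambda=\tan\omega_0=\pi/(2\tau)$. The assumption $\tau>\tau_c(p)$ means that $\omega_0<u\le\pi/4$. Let

$$I=-\log\cos u,\qquad T=-\log\cos\omega_0+\lambda(u-\omega_0).$$

The number $T$ is the value at $u$ of the tangent to the strictly convex function $-\log\cos$ at $\omega_0$. Hence $0<T<I$. Also $T\le\lambda u$, $I\ge u^2/2$ and $\lambda\le4\omega_0/\pi$, which gives $T/I\le\frac8\pi\theta^*$. It remains to prove $\theta\le T/I$.

We test against $\sin(u\langle v,x\rangle)$. Let $S$ be a sum of $d$ independent uniform signs, and put

$$\gamma_d=\mathbb E_{v,x}\,f_v(x)\sin(u\langle v,x\rangle)=\mathbb E\tanh(\tau S/d)\sin(uS).$$

*The targets correlate with the test function.* The classical identity $\tanh a=\int_0^\infty\sin(a\xi)/\sinh(\pi\xi/2)\,d\xi$ and the substitution $w=\xi\tau/d$ give

$$\gamma_d=\frac d{2\tau}\int_0^\infty\frac{\cos^d(w-u)-\cos^d(w+u)}{\sinh(\lambda dw)}\,dw.$$

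For $0<w<\pi/2$ we have $\cos(w-u)>|\cos(w+u)|$, so the integrand is positive there. Restricting to arbitrarily small neighborhoods of $w=u-\omega_0$ shows that this range contributes at least $e^{-dT-o(d)}$. The range $w>\pi/2$ contributes $O(e^{-\lambda d\pi/2})$ in absolute value, which is negligible because $T\le\lambda\pi/4$. Thus

$$\gamma_d\ge e^{-dT-o(d)}. \tag{A.2}$$

*CLMKL classes do not.* On the cube, let $T_z$ multiply the Fourier–Walsh coefficients of degree $k$ by $z^k$. Bonami's inequality [3] states that $\|T_rg\|_{L^q}\le\|g\|_{L^2}$ for $r=(q-1)^{-1/2}=\tan u$. It extends to Hilbert-valued $g$, since $|T_rg|\le T_r|g|$.

The operator $T_i$ is an isometry of $L^2$, so the inequality also holds for $T_{ir}=T_rT_i$ (compare [2]). Jensen's inequality now gives

$$\mathbb E\|T_{ir}\Phi\|_{(q)}^2\le\sum_j\Big(\sum_m\|T_{ir}\Phi_{jm}\|_{L^q}^q\Big)^{2/q}\le\big(\kappa_\mu(H)/\Lambda\big)^2.$$

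From $e^{iu\langle v,x\rangle}=\prod_k(\cos u+iv_kx_k\sin u)$ we obtain

$$\mathbb E_x\,\Phi(x)e^{iu\langle v,x\rangle}=e^{-dI}\,T_{ir}\Phi(v).$$

Hence every choice of $h_v\in H$ satisfies $|\mathbb E_{v,x}\,h_v(x)\sin(u\langle v,x\rangle)|\le\kappa_\mu(H)e^{-dI}$.

*Conclusion.* Taking $h_v$ to be near-best approximations of $f_v$, the hypothesis of the theorem gives, for all $n$ and $d$,

$$\gamma_d\le Cn^{-\theta/2}+Cn^{(1-\theta)/2}e^{-dI}.$$

We may assume $\theta>0$. Fix $\eta\in(0,1)$ and take $d=\lfloor\eta\theta\log n/(2T)\rfloor$. By (A.2), $\gamma_d\ge n^{-\eta\theta/2-o(1)}$, so the first term on the right is negligible. Comparing exponents with the second term gives

$$-\eta\theta\le1-\theta-\eta\theta I/T.$$

Letting $\eta\uparrow1$ yields $\theta\le T/I$. ∎

## References

[1] J. Bergh and J. Löfström. *Interpolation Spaces*. Springer, 1976.

[2] W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.*, 102, 1975.

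[3] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 20, 1970.

[4] A. Candocia, A. Varma, and M. Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184, 2026.

[5] M. Celentano, T. Misiakiewicz, and A. Montanari. Minimum complexity interpolation in random features models. arXiv:2103.15996, 2021.

[6] A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014.

[7] J. B. Epperson. The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. *J. Funct. Anal.*, 87, 1989.

[8] S. Ghosh, H. Nguyen, and A. Rinaldo. Sparsity saves compute, not samples: oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039, 2026.

[9] M. Gönen and E. Alpaydın. Localized multiple kernel learning. In *ICML*, 2008.

[10] S. He, B. Yang, J. Hu, Z. Gao, and Y. Yang. Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501, 2026.

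[11] P. Ivanisvili and F. Nazarov. On Weissler's conjecture on the Hamming cube I. arXiv:1907.11359, 2019.

[12] S. Janson. On complex hypercontractivity. *J. Funct. Anal.*, 151, 1997.

[13] M. Kloft, U. Brefeld, S. Sonnenburg, and A. Zien. $\ell_p$-norm multiple kernel learning. *JMLR*, 12, 2011.

[14] Y. Lei, A. Binder, Ü. Dogan, and M. Kloft. Localized multiple kernel learning—a convex approach. arXiv:1506.04364, 2015.

[15] V. Likhosherstov, K. Choromanski, A. Dubey, F. Liu, T. Sarlos, and A. Weller. Chefs' random tables: non-trigonometric random features. In *NeurIPS*, 2022.

[16] J. Moeller, S. Swaminathan, and S. Venkatasubramanian. A unified view of localized kernel learning. arXiv:1603.01374, 2016.

[17] G. Pisier. Holomorphic semi-groups and the geometry of Banach spaces. *Ann. of Math.*, 115, 1982.

[18] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

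[19] S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the zero-one loss. In *COLT*, 2010. arXiv:1005.3681.

[20] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 36, 1965.

[21] F. B. Weissler. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *J. Funct. Anal.*, 32, 1979.

[22] Y. Zhang, J. D. Lee, and M. I. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. In *ICML*, 2016.
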